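# Density Estimates with Bounded Sensitivity and Their Performance on Given Sets of Densities

Claude

*Autonomous unpublished manuscript*

**Summary.** Replacing one observation moves a kernel estimate with nonnegative kernel by at most $2/n$ in $L_1$. We ask how much of this stability can be kept when the estimate is improved on a target class. Among all estimates, linear or not, that move by at most $2L/n$, the minimax $L_1$ risk for normal densities on $R^d$, with mean and scale in a compact region, is of exact order

$$\min\{n^{-2/(d+4)},\ (L-1)^{-d/4}n^{-1/2}\},\qquad 1\le L\le 2 .$$

Thus, at $L=1$, knowing that the density is normal does not improve on the kernel rate. For every $L>1$, a softened halo gives the rate $1/\sqrt n$ at each normal density and the kernel estimate's performance at all other densities. In high dimension, estimating a normal density with unknown mean to a fixed accuracy takes $d\exp(\Theta(d/L^2))$ observations, up to constant factors.

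*AMS subject classifications:* 62 G 07, 62 G 35, 62 C 20.

*Key words:* Density estimation, kernel estimate, bounded differences, minimax theory, normal density, robustness.

## 1. Problem statement

DEVROYE (1989) improves a kernel estimate $g_n$ on a target class $\boldsymbol T$ by switching to a special estimate $t_n$ whenever $g_n$ falls in an $L_1$ ball, or halo, around $t_n$. The method works because the error of $g_n$ stays within about $1/\sqrt n$ of its mean, whatever the density. This has a simple explanation (DEVROYE, 1991): one observation moves $g_n$ by at most $2\int|K|/n$, where $K$ is the kernel. The same bound controls the effect of any number of corrupted observations.

The halo-based estimate loses this property, since it jumps by about the radius of the halo when the threshold is crossed. Is the loss a defect of the construction, or is it forced by the improvement?

Say that an estimate has sensitivity at most $L$ if one observation moves it by at most $2L/n$. No bound $L<1$ is compatible with consistency, and nonnegative kernels have $L=1$. We show that some loss is forced, and we find its size. On the line, no estimate with $L=1$ beats the rate $n^{-2/5}$ uniformly on the normal class. With $L=1+\varepsilon$ the parametric rate returns, with a constant of exact order $\varepsilon^{-1/4}$. For richer classes no bounded $L$ suffices. We exhibit a compact class on $[0,1]$ with a nearly parametric minimax rate, on which estimates of bounded sensitivity converge at best logarithmically.

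Let us place this among earlier results. DEVROYE and PENROD (1984) proved the $n^{-2/5}$ lower bound in $L_1$ for kernel estimates with nonnegative kernels. It is a relative of the saturation of positive linear operators (KOROVKIN, 1960); for the rigidity of linear contractions of $L_1$, see WULBERT (1968). Nonlinear estimates can break this barrier while remaining nonnegative, as do those of JONES, LINTON and NIELSEN (1995) and, on a parametric class, those of HJORT and GLAD (1995). Our bound assumes neither linearity, translation invariance nor positivity, and the estimate may know the model.

Optimization under a bound on influence goes back to HAMPEL (1974). CHAKRABORTY, LUO and BARBER (2026) study minimax risk under stability constraints of the type used here, in mean estimation and regression. IVERSON, KAMATH, MOUZAKIS and SMITH (2026) give dimension-dependent lower bounds on the sensitivity of estimates of a normal mean. Bounds for parameters do not answer our question, because a density estimate may leave the model. Indeed, the kernel estimate is consistent with $L=1$ in every dimension.

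Our high-dimensional bound is a nonlinear, statistical counterpart of a theorem of FIGIEL, JOHNSON and SCHECHTMAN (1988), by which a bounded operator on $L_1$ that fixes a $d$-dimensional Euclidean subspace has rank exponential in $d$. Both of our lower bounds start by correlating the estimate with the score and integrating by parts in the parameter. That step comes from the fingerprinting method in data privacy (DWORK et al., 2015; LYU and TALWAR, 2025). The main new step is geometric: when $L$ is close to one, an accurate estimate must put the influence of an observation where the score has nearly the same direction, up to sign. It then fluctuates like a histogram with small cells.

## 2. Definitions

Let $X_1,\dots,X_n$ be iid with density $f$ on $R^d$, and write $\|g\|=\int|g|$. An estimate $f_n$ is a Borel function of $x$ and the data that is integrable in $x$. It need not be a density. Its risk is $\mathsf E\|f_n-f\|$. Two samples are **neighbors** if they differ in one observation. The **sensitivity** of $f_n$ is

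$$S(f_n)=\frac n2\,\sup\|f_n(\cdot\,;\mathbf x)-f_n(\cdot\,;\mathbf x')\|,$$

where the supremum is over all neighbors. The kernel estimate $g_n(x)=n^{-1}\sum_iK_h(x-X_i)$, with $K_h(x)=h^{-d}K(x/h)$ and deterministic $h$, has $S(g_n)=\int|K|$. We study

$$M_n(\boldsymbol T,L)=\inf_{f_n:\,S(f_n)\le L}\ \sup_{f\in\boldsymbol T}\mathsf E\|f_n-f\| .$$

All our upper bounds are achieved by estimates that are densities.

The **influence** of a point $y$ is the integrable function

$$Q_y=\sum_{i=1}^n\big(\mathsf E(f_n\mid X_i=y)-\mathsf Ef_n\big),$$

where the conditional mean is defined for every $y$ by integrating out the other observations.

The standard normal density is $\varphi$. The letters $c,C$ denote positive constants, independent of $n$, which may change from line to line.

## 3. The main theorems

We use the inequality of McDIARMID (1989): a statistic $Z$ whose values at neighbors differ by at most $b/n$ satisfies $\mathsf P(|Z-\mathsf EZ|>\lambda)\le2e^{-2n\lambda^2/b^2}$.

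**Lemma 1. The basic inequalities.** *Let $S(f_n)\le L$.*

A. *For every $f$, the error $J_n=\|f_n-f\|$ satisfies $\mathsf P(|J_n-\mathsf EJ_n|>\lambda)\le2e^{-n\lambda^2/(2L^2)}$.*

B. *The risk is an $(L+1)$-Lipschitz function of $f$, and $\|\mathsf E_ff_n-\mathsf E_gf_n\|\le L\|f-g\|$. Hence $M_n(\boldsymbol T,L)\ge(1-L)\operatorname{diam}(\boldsymbol T)/2$.*

C. *For all $y,y'$, we have $\|Q_y-Q_{y'}\|\le2L$ and $\|Q_y\|\le2L$. If $\theta\mapsto f_\theta$ is continuously differentiable in $L_1$ with gradient $\dot f_\theta$, then so is $\theta\mapsto\mathsf E_\theta f_n$, with gradient $\int Q_y\,\dot f_\theta(y)\,dy$.*

**Proof.** Part A is McDiarmid's inequality. For B, couple samples from $f$ and $g$ so that on average $n\|f-g\|/2$ observations differ.

In C, each of the $n$ terms of $Q_y-Q_{y'}$ has norm at most $2L/n$, and $\int Q_yf(y)\,dy=0$. Since any two samples are joined by $n$ steps, $\|f_n\|$ is bounded over all samples. We may therefore differentiate the product density in $L_1$, and the formula follows from $\int\dot f_\theta=0$. ■

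The next lemma gives two ways of modifying an estimate while controlling its sensitivity. The map in part A is that of GAJEK (1986), and the proof that it contracts is the argument of CRANDALL and TARTAR (1980).

**Lemma 2. Truncation and soft halos.**

A. *There is a map $\Pi$ from the functions of integral one to the densities that fixes every density and satisfies $\|\Pi g-\Pi g'\|\le\|g-g'\|$.*

B. *Let $0<q<q'$, and let $D\ge0$ be a statistic whose values at neighbors differ by at most $B/n$. Put $w=1$ if $D\le q$, $w=0$ if $D\ge q'$, and $w=\log(q'/D)/\log(q'/q)$ otherwise. If two estimates $s,v$ satisfy $\|s-v\|\le A\max(D,q)$ for all samples, then*

$$S\big(ws+(1-w)v\big)\le\max\big(S(s),S(v)\big)+\frac{AB}{2\log(q'/q)} .$$

**Proof.** Whenever $\int g>0$, put $\Pi g=(g-\lambda)_+$, where $\lambda\ge0$ is the unique number for which $\int\Pi g=\int g$. Equivalently, $\int\min(g,\lambda)=0$. Increasing $g$ cannot increase $\lambda$, so $\Pi$ preserves order. Hence

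$$\int(\Pi g-\Pi g')_+\le\int\big(\Pi\max(g,g')-\Pi g'\big)=\int(g-g')_+ ,$$

and A follows by symmetry.

For B, mark the values at a neighboring sample with a tilde, and assume $D\le\tilde D$. The two values of the combined estimate differ by

$$\tilde w(s-\tilde s)+(1-\tilde w)(v-\tilde v)+(w-\tilde w)(s-v),$$

and $|w-\tilde w|\le B/(n\max(D,q)\log(q'/q))$. ■

We turn to the lower bound. Let $\Theta$ be a closed ball in $R^k$. For $\theta$ in a neighborhood of $\Theta$, let $f_\theta$ be a density that is positive on a fixed set $\mathcal X$ and zero elsewhere. Assume that $\theta\mapsto f_\theta$ is continuously differentiable in $L_1$, and that $\dot f_\theta$ does not vanish on $\mathcal X$. Write $u_\theta=\dot f_\theta/|\dot f_\theta|$ for the direction of the score.

**Theorem 1. The lower bound.** *Let $\boldsymbol T=\{f_\theta:\theta\in\Theta\}$. Assume that, for some constants $A,r>0$,*

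(i) *for each $x\in\mathcal X$, $u_\theta(x)$ has continuous partial derivatives in $\theta$, bounded by $A$;*

(ii) *for each $\theta\in\Theta$, there are random points $Y,Y^*$ with a common density $p\le A\min(f_\theta,|\dot f_\theta|)$, such that $u_\theta(Y^*)=-u_\theta(Y)$, and $u_\theta(Y)$ falls in any cube of side $h$ with probability at most $Ah^r$.*

*Then there are $c,\varepsilon_0>0$ such that, for all $n$ and all $0\le\varepsilon\le\varepsilon_0$,*

$$M_n(\boldsymbol T,1+\varepsilon)\ge c\min\{n^{-2/(r+4)},\ \varepsilon^{-r/4}n^{-1/2}\}.$$

**The conditions of Theorem 1.** Condition (ii) asks that the score take an $r$-dimensional set of directions together with their opposites. We check both conditions for the normal class in section 5.

They also hold, with $r=1$, for the gamma densities with unknown shape and scale. In natural parameters, the score is the vector from $(\mathsf EX,\mathsf E\log X)$ to $(x,\log x)$. The first point lies strictly below the graph of the logarithm, which gives (i). A line through it with slope uniform on $[1,2]$ crosses the graph transversally twice, and the two abscissae in random order serve as $Y,Y^*$. Families whose score vanishes somewhere are not covered. ■

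The proof of Theorem 1 is in the appendix. For the upper bounds, call a family $\{f_\theta:\theta\in\Theta\}$ with compact $\Theta\subset R^k$ **smooth** if

(iii) $f_\theta$ and its Laplacian $\Delta f_\theta$ are Lipschitz functions of $\theta$ with values in $L_1$, and $\sup_\theta\int|x|^{d+1}f_\theta<\infty$;

(iv) there is a $\Theta$-valued statistic $\theta_n$ whose values at neighbors differ by at most $C/n$, and for which $\sup_\theta\mathsf E_\theta|\theta_n-\theta|\le C/\sqrt n$.

**Theorem 2. The upper bound.** *If $\boldsymbol T$ is smooth, there is a constant $C$ such that, for all $n$ and all $0\le\varepsilon\le1$,*

$$M_n(\boldsymbol T,1+\varepsilon)\le C\min\{n^{-2/(d+4)},\ \varepsilon^{-d/4}n^{-1/2}\}.$$

**Proof.** Let $\mu_n$ be the empirical measure, and let $0<h\le1$. The heat equation gives

$$\|g-\varphi_h*g\|\le h^2\|\Delta g\|/2. \tag{1}$$

For $f\in\boldsymbol T$, bounding mean deviations by standard deviations gives

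$$\mathsf E\|\varphi_h*\mu_n-\varphi_h*f\|\le\frac{(4\pi h^2)^{-d/4}}{\sqrt n}\int\sqrt{\varphi_{h/\sqrt2}*f}\ \le\frac C{\sqrt{nh^d}} . \tag{2}$$

The last step is the Cauchy–Schwarz inequality with weight $(1+|x|)^{d+1}$. So $\varphi_h*\mu_n$ with $h=n^{-1/(d+4)}$ achieves the first bound, and its sensitivity is one.

For the second bound we correct the bias with $t_n=f_{\theta_n}$, in an additive version of the parametric start of HJORT and GLAD (1995):

$$s_n=\varphi_h*\mu_n+t_n-\varphi_h*t_n. \tag{3}$$

By (1) and (iii), the map $\theta\mapsto f_\theta-\varphi_h*f_\theta$ has Lipschitz constant $Ch^2$. By (iv) and (2),

$$S(s_n)\le1+Ch^2,\qquad \mathsf E\|s_n-f\|\le\frac C{\sqrt{nh^d}}+\frac{Ch^2}{\sqrt n}.$$

Take $h^2$ equal to a small multiple of $\varepsilon$, and use $\Pi s_n$. ■

For fixed $h$, the estimate (3) is not consistent off $\boldsymbol T$. Soft halos repair this, and nesting them allows an unbounded parameter set.

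**Theorem 3. Performance on and off the target class.** *Let $\boldsymbol T$ be closed in $L_1$ and equal to the union of smooth families $\boldsymbol T_1\subseteq\boldsymbol T_2\subseteq\cdots$. Let $g_n$ be a kernel estimate whose kernel $K$ is a density, with deterministic $h_n\to0$ and $nh_n^d\to\infty$. For every $\varepsilon>0$ there are density-valued estimates $f_n$, with $S(f_n)\le1+\varepsilon$ for all $n$, such that*

A. *for each $f\in\boldsymbol T$, $\mathsf E\|f_n-f\|=O(1/\sqrt n)$;*

B. *for each $f\notin\boldsymbol T$, $\mathsf P(f_n\ne g_n)=O(e^{-cn})$ for some $c>0$.*

**Proof.** Let $t^m,s^m$ be the estimates in (3) for $\boldsymbol T_m$, with a fixed smoothing factor $b_m$ so small that $S(s^m)\le1+\varepsilon/2$. The values of $D_m=\|g_n-t^m\|$ at neighbors differ by at most $B_m/n$, for some constant $B_m$. Also

$$\|s^m-g_n\|\le2D_m+\tau_m,\qquad\tau_m=\|\varphi_{b_m}-\varphi_{b_m}*K_{h_n}\|, \tag{4}$$

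and $\tau_m\to0$ as $n\to\infty$.

The risk of $g_n$ tends to zero at every density (DEVROYE, 1983). By Lemma 1B, the convergence is uniform on the compact set $\boldsymbol T_m$. Hence $\sup_{\boldsymbol T_m}\mathsf ED_m\to0$.

For each $M\ge1$, choose $a=a_M\in(0,1/(M+1)]$ with $3\sum_{m\le M}B_m\le(\varepsilon/2)\log(1/a)$, and put $q_m=a^{m+1}$ for $0\le m\le M$. Call $M$ feasible for $n$ if

$$\tau_m\le q_m\quad\text{and}\quad\sup_{\boldsymbol T_m}\mathsf P(D_m>q_m)\le1/n\qquad(1\le m\le M).$$

By McDiarmid's inequality, every $M$ is feasible for all large $n$. Take the largest feasible $M\le n$, and put $f_n=g_n$ if there is none. Then $M\to\infty$ and $q_0\to0$.

Let $w_m$ be the weight of Lemma 2B for $D_m$ with radii $q_m<q_{m-1}$. Define

$$v_{M+1}=g_n,\qquad v_m=w_ms^m+(1-w_m)v_{m+1},\qquad f_n=\Pi v_1 .$$

By (4), $\|s^j-g_n\|\le3\max(D_j,q_j)$, which is at most $3q_{j-1}$ when $w_j>0$. Now $v_{m+1}$ is a convex combination of $g_n$ and of those $s^j$ with $j>m$ and $w_j>0$. Thus $\|v_{m+1}-g_n\|\le3q_m$, and so $\|s^m-v_{m+1}\|\le6\max(D_m,q_m)$. Repeated use of Lemma 2 gives

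$$S(f_n)\le1+\frac\varepsilon2+\sum_{m\le M}\frac{3B_m}{\log(1/a)}\le1+\varepsilon .$$

If $f\notin\boldsymbol T$, its distance $\eta$ to $\boldsymbol T$ is positive, and $D_m\ge\eta-\|g_n-f\|$ for all $m$. By Lemma 1A, all the weights vanish outside an event of exponentially small probability. This proves B.

If $f\in\boldsymbol T$, let $m$ be the first index with $f\in\boldsymbol T_m$. The same argument applies to $w_1,\dots,w_{m-1}$. For large $n$, $w_m=1$ with probability at least $1-1/n$. So $f_n=\Pi s^m$ outside an event of probability $O(1/n)$, on which the error is at most 2. This proves A. ■

## 4. Example: Many parameters

For a fixed smooth family, any $L>1$ restores the parametric rate. We now show that the sensitivity needed grows with the number of parameters.

**Theorem 4. The curse of dimensionality.** *Let $\boldsymbol T$ consist of the densities $\varphi(\cdot-\theta)$ on $R^d$ with $|\theta|\le1$. Fix $0<\alpha\le1/72$, and let $N(d,L)$ be the least $n$ for which some estimate of sensitivity at most $L$ has risk at most $\alpha$ on $\boldsymbol T$. There is a constant $C$, depending on $\alpha$ only, such that for all $d\ge1$ and $L\ge1$,*

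$$\frac d{611}\exp\Big(\frac d{4608L^2}\Big)\le N(d,L)\le Cd\exp\Big(\frac{Cd}{L^2}\Big).$$

Without the constraint, $O(d)$ observations suffice. We prove the lower bound in a form that can be used again.

**Lemma 3.** *Let $f_0$ be a density, and let $\zeta$ be an $R^k$-valued function that is standard normal under $f_0$. Put $f_\theta=f_0\exp(\langle\theta,\zeta\rangle-|\theta|^2/2)$. Let $0<\rho\le1$ and $L\ge1$. If $S(f_n)\le L$, and the risk at $f_\theta$ is at most $\rho/72$ whenever $|\theta|\le\rho$, then*

$$n\ge\frac k{611\rho^2}\exp\Big(\frac k{4608L^2}\Big).$$

**Proof.** On $\{f_0>0\}$, let $G$ and $G_\theta$ be $(f_n/f_0-1)/\rho$ and $(f_\theta/f_0-1)/\rho$, truncated to $[-1,1]$. The estimate $Gf_0$ has sensitivity at most $L/\rho$, and

$$\mathsf E_\theta\int(G-G_\theta)^2f_0\le2\,\mathsf E_\theta\int|G-G_\theta|f_0\le1/36 .$$

Put $\Gamma(\theta)=\mathsf E_\theta\int\zeta Gf_0$. Let $\theta=\rho e$ with $|e|=1$, and let $Z$ be standard normal. The truncation in $G_\theta$ is inactive when $|\langle\zeta,e\rangle-\rho/2|<1/2$. Gaussian integration by parts therefore gives

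$$\int\langle\zeta,e\rangle G_\theta f_0\ge\mathsf E\big(\exp(\rho Z-\rho^2/2)\,I_{|Z-\rho/2|<1/2}\big)=\mathsf P(|Z+\rho/2|<1/2)>1/3 .$$

By the Cauchy–Schwarz inequality, $\langle\Gamma(\rho e),e\rangle\ge1/6$. By the divergence theorem, $\operatorname{div}\Gamma(\theta)\ge k/(6\rho)$ at some $\theta$ with $|\theta|\le\rho$. Fix this $\theta$.

Write the influence of $y$ on $Gf_0$ as $Q_y(x)=q(x,y)f_0(x)$. Let $X$ and $Y$ be independent with densities $f_0$ and $f_\theta$. Put $q=q(X,Y)$ and $W=\langle\zeta(X),\zeta(Y)-\theta\rangle/\sqrt k$. Lemma 1C gives

$$\operatorname{div}\Gamma(\theta)=\sqrt k\,\mathsf E(Wq),\qquad\mathsf E|q|\le2L/\rho .$$

By Bessel's inequality, $\sum_i\operatorname{Var}\mathsf E(G(x)\mid X_i)\le\operatorname{Var}G(x)\le1$. Hence $\mathsf Eq^2\le n$. With $t=\sqrt k/(24L)$, we obtain

$$\frac{\sqrt k}{6\rho}\le\mathsf E|Wq|\le\frac{\sqrt k}{12\rho}+\sqrt{n\,\mathsf E(W^2I_{|W|>t})} .$$

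The two vectors in $W$ are independent and standard normal. Thus $\mathsf EW^4\le9$, and $\mathsf Ee^{\lambda W}=(1-\lambda^2/k)^{-k/2}\le e^{\lambda^2}$ for $\lambda^2\le k/2$. Taking $\lambda=t/2$ gives $\mathsf P(|W|>t)\le2e^{-t^2/4}$, and so $\mathsf E(W^2I_{|W|>t})\le3\sqrt2\,e^{-t^2/8}$. The lemma follows because $144\cdot3\sqrt2<611$. ■

**Proof of Theorem 4.** The lower bound is Lemma 3 with $f_0=\varphi$, $\zeta(x)=x$ and $\rho=1$.

For the upper bound, let $0<t<1$ and

$$k_n(x)=\frac1n\sum_{i=1}^n\varphi_{\sqrt{1-t^2}}\,(x-tX_i).$$

This estimate has sensitivity one and mean $f_{t\theta}$. A Gaussian integration gives

$$\mathsf E\int\frac{\varphi_{\sqrt{1-t^2}}\,(x-tX_1)^2}{\varphi(x)}\,dx=(1-t^2)^{-d}\exp\Big(\frac{t^2|\theta|^2}{1-t^2}\Big).$$

Since $\int f_{t\theta}^2/\varphi\ge1$, the Cauchy–Schwarz inequality yields

$$\mathsf E\|k_n-f_{t\theta}\|\le\sqrt{V/n},\qquad V=\exp\big(2dt^2/(1-t^2)\big)-1 .$$

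Put $A=12/\alpha$. If $L<6A$, use $k_n$ with $t=1-\alpha/2$. Its bias is at most $\alpha/2$, because $\|f_\theta-f_{\theta'}\|\le|\theta-\theta'|$ by Pinsker's inequality. Also $V\le e^{4d/\alpha}\le e^{Cd/L^2}$, which settles this case.

If $L\ge6A$, take $t=3A/L\le1/2$. Let $H(z)=\min(z^{1/t},A)$ for $z\ge0$, and define

$$p_n=\varphi H(k_n/\varphi),\qquad f_n=\frac{p_n}{\max(1,\|p_n\|)}+(1-\|p_n\|)_+\,\varphi .$$

The function $H$ has Lipschitz constant at most $A/t$, and the map $p_n\mapsto f_n$ has Lipschitz constant at most 3. Hence $S(f_n)\le L$.

We have $\varphi H(f_{t\theta}/\varphi)=\min(\kappa f_\theta,A\varphi)$, where $\kappa=e^{(1-t)|\theta|^2/2}\in[1,\sqrt e]$. Since $(z-A)_+\le z^2/(4A)$, this function is within $e^2/(4A)<2/A$ of $\kappa f_\theta$. The map $p_n\mapsto f_n$ sends $\kappa f_\theta$ to $f_\theta$. Using $V\le3dt^2e^{3dt^2}$, we conclude that

$$\mathsf E\|f_n-f_\theta\|\le\frac6A+\frac{3A}t\sqrt{\frac Vn}\le\frac\alpha2+3A\sqrt{\frac{3d\exp(27A^2d/L^2)}n} .$$

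This is at most $\alpha$ for $n$ of the stated size. ■

**Corollary. Minimaxity cannot always be preserved.** *For every $s>0$ there is an $L_1$-compact class $\boldsymbol T$ of densities on $[0,1]$ with minimax risk $O(n^{-s/(2s+1)})$, such that for all $n\ge2$ and $L\ge1$,*

$$M_n(\boldsymbol T,L)\ge c\,(L^2\log n)^{-s},$$

*where $c$ depends on $s$ only.*

**Proof.** Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables defined on $[0,1]$. Let $\boldsymbol T$ consist of the densities $f_\theta=\exp(\sum_j\theta_j\zeta_j-|\theta|^2/2)$ with $\sum_jj^{2s}\theta_j^2\le1$. It is compact because $\|f_\theta-f_{\theta'}\|\le|\theta-\theta'|$.

Estimating the first $k$ coordinates by sample means, and the others by zero, gives risk at most $(k/n+k^{-2s})^{1/2}$. Take $k$ of order $n^{1/(2s+1)}$ for the upper bound. For the lower bound, apply Lemma 3 to the first $k=\lceil4608L^2\log(611n)\rceil+1$ coordinates, with $\rho=k^{-s}$. ■

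## 5. A case study: The normal density

Let $f_\theta$, $\theta=(\mu,\sigma)$, be the normal density on $R^d$ with mean $\mu$ and covariance matrix $\sigma^2I$. For $d=1$ this is the class treated by DEVROYE (1989). Here the bounds of section 3 meet.

**Theorem 5. The normal class.**

A. *Let $\boldsymbol T=\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset R^d\times(0,\infty)$ is compact with nonempty interior. There are $c,C>0$ such that, for all $n$ and all $0\le\varepsilon\le1$,*

$$c\le\frac{M_n(\boldsymbol T,1+\varepsilon)}{\min\{n^{-2/(d+4)},\ \varepsilon^{-d/4}n^{-1/2}\}}\le C .$$

B. *Let $g_n$ be as in Theorem 3, and let $\varepsilon>0$. There are estimates with $S(f_n)\le1+\varepsilon$ whose risk is $O(1/\sqrt n)$ at every $f_\theta$, and is $\mathsf E\|g_n-f\|+O(e^{-cn})$, with $c=c(f)>0$, at every other density $f$.*

C. *If $\liminf_nS(f_n)\le1$, the set of $\theta$ at which the risk of $f_n$ is $O(1/\sqrt n)$ is of the first category. In particular, B fails for $\varepsilon=0$.*

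**Proof.** With $z=(x-\mu)/\sigma$, we have $\dot f_\theta(x)=\sigma^{-1}f_\theta(x)\,s(z)$, where $s(z)=(z,|z|^2-d)$. Thus $u_\theta(x)=U(z)$, with $U=s/|s|$. Since $|s(z)|\ge c(1+|z|^2)$, the derivative of $U$ is bounded by $C/(1+|z|)$. This gives (i) near any closed ball of parameters.

The function $(t^2-d)/t$ maps $(0,\infty)$ onto $R$ with positive derivative. Hence $U$ is a diffeomorphism from $R^d\setminus\{0\}$ onto the unit sphere of $R^{d+1}$ without its poles. Let $V$ be uniform on the band $|v_{d+1}|\le1/2$ of this sphere, and put

$$Y=\mu+\sigma U^{-1}(V),\qquad Y^*=\mu+\sigma U^{-1}(-V).$$

Their common density is bounded. It is supported on a compact annulus on which $f_\theta$ and $|\dot f_\theta|$ are bounded below, uniformly over the ball. So (ii) holds with $r=d$.

Condition (iii) is clear on any compact box of parameters. For (iv), consider the probabilities of the half-spaces $\{x_l\le0\}$, $1\le l\le d$, and $\{x_1\le1\}$. Their normal quantiles are $-\mu_l/\sigma$ and $(1-\mu_1)/\sigma$. So $\theta$ is a smooth function of these probabilities, and this function is Lipschitz on the image of the box. Extend it to a Lipschitz map from $R^{d+1}$ into the box, and apply it to the empirical frequencies.

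Theorems 1 and 2 now give A, except for the lower bound when $\varepsilon_0<\varepsilon\le1$. That case follows from the usual two-point bound $c/\sqrt n$, which holds for all estimates.

The class of all $f_\theta$ is closed in $L_1$, since $f_\theta$ tends to zero locally in measure when $\theta$ leaves every compact set. Thus B follows from Theorem 3.

For C, pass to a subsequence along which $S(f_n)\le1+\varepsilon_n$, with $0\le\varepsilon_n\le1$ and $\varepsilon_n\to0$. Consider the set of $\theta$ at which the risk is at most $m/\sqrt n$ throughout the subsequence. It is closed by Lemma 1B, and it contains no ball by part A. Take the union over $m=1,2,\dots$. ■

Part A applies to every method of bias reduction. On the line, an estimate with risk $O(n^{-\gamma})$ uniformly on such a class, where $2/5<\gamma\le1/2$, must have sensitivity at least $1+cn^{4\gamma-2}$ for large $n$. The estimate (3) shows that this order is attained. We have not determined the best constants in A, and in B we match the rate of the parametric estimate but not its constant.

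## 6. Appendix: The proof of Theorem 1

Let $S(f_n)\le L=1+\varepsilon\le2$, and let $R>0$ be an upper bound for the risk of $f_n$ on $\boldsymbol T$. Setting $f_n=0$ off $\mathcal X$ increases neither risk nor sensitivity, so we integrate over $\mathcal X$ only. Constants depend only on the family.

### 6.1. Behavior of the influences

A set of diameter $2L$ in $L_1$ need not lie in a ball of radius $L$. The following images of it do.

**Lemma 4.** *Let $u$ be a measurable map into the unit sphere of $R^k$. If $\|Q_y-Q_{y'}\|\le2L$ for all $y,y'$, there is a $z\in R^k$ such that $|\int uQ_y-z|\le L$ for all $y$.*

**Proof.** Put $G(y,v)=\int\operatorname{sign}\langle v,u\rangle\,Q_y$. For fixed $v$, let $m(v)$ be the midpoint between the infimum and the supremum of $G(\cdot,v)$. Then $|G(y,v)-m(v)|\le L$, and $m$ is measurable because $L_1$ is separable.

Let $V$ be uniform on the sphere, and put $\kappa=\mathsf E|V_1|$. For every unit vector $a$, we have $\mathsf E(V\operatorname{sign}\langle V,a\rangle)=\kappa a$. Hence $\int uQ_y=\kappa^{-1}\mathsf E(V\,G(y,V))$. With $z=\kappa^{-1}\mathsf E(V\,m(V))$ and any unit vector $a$,

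$$\Big\langle\int uQ_y-z,\ a\Big\rangle=\kappa^{-1}\mathsf E\big(\langle V,a\rangle(G(y,V)-m(V))\big)\le L .\qquad ■$$

For given $\theta$, apply Lemma 4 to $u=u_\theta$ and the influences under $f_\theta$. Define

$$Z(y)=\int uQ_y-z,\qquad\delta(y)=L-\langle Z(y),u(y)\rangle\ge0 .$$

**Lemma 5.** *There is a $\theta\in\Theta$ at which $\mathsf E\,\delta(Y)\le C_1(\varepsilon+R)$, where $Y$ is as in (ii) and $C_1$ is a constant.*

**Proof.** Let $b_\theta=\mathsf E_\theta f_n-f_\theta$, so that $\|b_\theta\|\le R$ on $\Theta$. By (i) and Lemma 1C, the field $\Gamma(\theta)=\int u_\theta b_\theta$ is continuously differentiable. Its norm on $\Theta$ is at most $R$.

If $\rho$ is the radius of $\Theta$, the divergence theorem gives a $\theta\in\Theta$ with $\operatorname{div}\Gamma(\theta)\ge-kR/\rho$. At this point, by (i),

$$\int\langle u_\theta,\dot b_\theta\rangle\ge-k(A+1/\rho)R .$$

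By Lemma 1C and $\int\dot f_\theta=0$, the left side equals

$$\int\langle Z,\dot f_\theta\rangle-\int|\dot f_\theta|=\int(\varepsilon-\delta)|\dot f_\theta| .$$

Thus $\int\delta|\dot f_\theta|\le C(\varepsilon+R)$. Now use $\delta\ge0$ and $p\le A|\dot f_\theta|$. ■

We fix this $\theta$ and drop it from the notation. Put

$$h^2=10C_1(\varepsilon+R),\qquad h_0=1/(2+\sqrt k).$$

Choose $\varepsilon_0\in(0,1]$ with $20C_1\varepsilon_0\le h_0^2$, and let $\varepsilon\le\varepsilon_0$. If $R>\varepsilon_0$, the conclusion of the theorem holds with $c=\varepsilon_0$. We may therefore assume that $h\le h_0$.

### 6.2. Localization

Partition the unit sphere into its nonempty intersections $E_j$ with the cubes of a grid of side $h$. Define

$$\psi_j(x)=I_{\operatorname{dist}(u(x),E_j)\le h}-I_{\operatorname{dist}(-u(x),E_j)\le h} .$$

Because $h\le h_0$, the two indicators are never both one. Also $\sum_j|\psi_j|\le m$, where $m=2\cdot4^k$.

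**Lemma 6.** *If $J$ is the index for which $u(Y)\in E_J$, then $\mathsf E\int\psi_J(Q_Y-Q_{Y^*})\ge1$.*

**Proof.** Write $a=u(Y)$, $H=Q_Y-Q_{Y^*}$ and $\eta=\delta(Y)+\delta(Y^*)$. Since $u(Y^*)=-a$,

$$\int\langle u,a\rangle H=\langle Z(Y)-Z(Y^*),a\rangle=2L-\eta .$$

Since $\|H\|\le2L$, it follows that

$$\int(1-|\langle u,a\rangle|)\,|H|\le\eta .$$

We claim that, at every $x$,

$$|\psi_J-\langle u,a\rangle|\le4h^{-2}(1-|\langle u,a\rangle|).$$

If $u$ is within $h$ of $a$ or of $-a$, then $\psi_J=\operatorname{sign}\langle u,a\rangle$, and the left side equals $1-|\langle u,a\rangle|$. Otherwise $1-|\langle u,a\rangle|>h^2/2$, and the right side exceeds 2. This proves the claim.

The three displays give

$$\int\psi_JH\ge2L-(1+4h^{-2})\eta\ge2-5h^{-2}\eta .$$

By Lemma 5, $\mathsf E\eta\le2C_1(\varepsilon+R)=h^2/5$. ■

### 6.3. Local fluctuations

Define

$$\xi_j=\frac pf\,\big(I_{u\in E_j}-I_{-u\in E_j}\big),\qquad N_j=\sum_{i=1}^n\big(\xi_j(X_i)-\mathsf E\xi_j(X_i)\big),\qquad F_j=\int\psi_j(f_n-\mathsf Ef_n).$$

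**Lemma 7.** *We have*

$$\sum_j\mathsf E(F_jN_j)\ge1,\qquad\sum_j\mathsf E|F_j|\le2mR,$$

$$\sum_j\mathsf EF_j^2\le\frac{2mL^2}n,\qquad\sum_j\mathsf EN_j^4\le C(n+n^2h^r).$$

**Proof.** Conditioning on each $X_i$ in turn gives

$$\mathsf E(F_jN_j)=\int\Big(\int\psi_jQ_y\Big)\xi_j(y)f(y)\,dy .$$

Both $Y$ and $Y^*$ have density $p$, and $J=j$ exactly when $-u(Y^*)\in E_j$. So the sum over $j$ is the expectation in Lemma 6. This gives the first bound.

The second follows from $\sum_j|\psi_j|\le m$ and $\mathsf E\|f_n-\mathsf Ef_n\|\le2R$.

For the third, let $H_i$ be the change in $f_n$ when $X_i$ is replaced by an independent copy. The Efron–Stein inequality (STEELE, 1986) gives $\mathsf EF_j^2\le\frac12\sum_i\mathsf E(\int\psi_jH_i)^2$. Moreover,

$$\sum_j\Big(\int\psi_jH_i\Big)^2\le m\|H_i\|^2\le4mL^2/n^2 .$$

Finally, put $p_j=\mathsf P(u(Y)\in E_j)$. Then $\sum_jp_j=1$ and $p_j\le Ah^r$. The law of $u(Y)$ is symmetric and $p\le Af$, so $|\xi_j|\le A$ and $\mathsf E\xi_j^2(X_1)\le2Ap_j$. Expanding the fourth moment gives $\mathsf EN_j^4\le C(np_j+n^2p_j^2)$. Sum over $j$. ■

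### 6.4. The proof of Theorem 1

Write $|F_jN_j|=|F_j|^{1/2}\,|F_j|^{1/2}\,|N_j|$, and apply Hölder's inequality with exponents $2,4,4$ to $\sum_j\mathsf E$. By Lemma 7,

$$1\le\Big(\sum_j\mathsf E|F_j|\Big)^2\Big(\sum_j\mathsf EF_j^2\Big)\Big(\sum_j\mathsf EN_j^4\Big)\le CR^2\big(1+n(\varepsilon+R)^{r/2}\big).$$

So either $R\ge c$, and we are done, or $nR^2\max(\varepsilon,R)^{r/2}\ge c$. If $R\ge\varepsilon$, the latter gives $R\ge cn^{-2/(r+4)}$. If $R<\varepsilon$, it gives $R\ge c\,\varepsilon^{-r/4}n^{-1/2}$. ■
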